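\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{Modelling Assumption}}

\newcommand{\hp}{\mathsf{HP}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\normal}{\mathsf{Normal}}
\newcommand{\alerted}{\mathsf{Alerted}}
\newcommand{\chn}{C_{HN}}
\newcommand{\cha}{C_{HA}}
\newcommand{\cl}{C_{L}}

\begin{document}

\title{A Short Proof of the Threshold Theorem\\ for Privacy-Sensitive Incentive Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer must often choose between a targeted and a generic coupon without knowing whether the consumer is worried about privacy. Huang, Sankar, and Sarwate modeled this choice as a two-state, partially observed Markov decision process with discounted costs. They showed that a threshold policy is optimal, and they gave formulas for the threshold and for the minimum costs that appear in it. We give a shorter proof of the whole theorem. The proof uses the Bellman equation and one bound on a finite geometric sum, and it needs neither concavity nor monotonicity of the minimum cost function. The formulas require that the costs are not all equal and that a minimum over waiting times includes waiting forever. The same argument applies to two-state consumers whose transitions depend on the coupon, for whom the threshold may fall outside $[0,1]$.

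\textbf{Keywords-}Privacy, Markov decision processes, threshold policies, optimal stopping.
\end{abstract}

\section{Introduction}

A personalized coupon is usually worth more to a retailer than a generic one, but it also shows the recipient how much the retailer knows. A consumer who is already uneasy about privacy may respond by buying less, and the retailer finds this out only after making the offer. Huang, Sankar, and Sarwate~\cite{HSS} described this situation by a hidden Markov chain with a ``Normal'' and an ``Alerted'' state. Their main theorem~\cite[Theorem~1]{HSS} says that the retailer should send a targeted coupon when the probability of the ``Alerted'' state is below a threshold, and it gives formulas for that threshold.

The purpose of this paper is to prove that theorem more simply. The retailer learns nothing between targeted coupons, so its only decision is how long to wait before the next one. We show that acting at once has to be compared with just two delays: waiting one step and waiting forever. These two comparisons are the two formulas for the threshold.

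\subsection{Main Contributions}

The only result that our proofs quote is the Bellman optimality principle. Our contributions are as follows:
\begin{enumerate}
\item We prove~\cite[Theorem~1]{HSS} with all of its formulas (Theorem~\ref{thm:main}). A single identity, \eqref{eq:key}, gives the existence, the uniqueness, and the value of the threshold. We exclude only the case of three equal costs, where every policy is optimal and the threshold formulas are undefined. We also show by example that the minimum over waiting times in the statement must include an infinite wait.
\item The same two lemmas give an optimal threshold, possibly outside $[0,1]$, when the two-state chain depends on the coupon (Theorem~\ref{thm:dep}). This recovers~\cite[Theorem~2]{HSS} with no further case analysis. A small change handles a generic coupon whose cost depends on the state but which reveals nothing (Corollary~\ref{cor:general}).
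\end{enumerate}

\subsection{Related Work}

The proof in~\cite{HSS} builds on work of Ross~\cite{Ross} and of Laourine and Tong~\cite{LT}. It shows by induction on the horizon that the minimum cost is concave and non-decreasing, and it deduces that the region for the targeted coupon is convex. It then solves an indifference equation in two cases.

The shortest earlier argument that we know is due to Liu and Zhao~\cite[Lemmas~2 and~3]{LZ}. Their single-channel access problem, which Le Ny, Dahleh, and Feron~\cite{LDF} studied independently, is the coupon problem after an affine change of costs. Liu and Zhao quote the general convexity theorem for partially observed value functions (see~\cite{Sondik}) and obtain a threshold by comparing the two actions at the beliefs $0$ and $1$. We borrow this endpoint comparison, though only to place the threshold in $[0,1]$. They then compute values from the time that the belief takes to cross the threshold.

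If concavity is granted, that argument proves the existence of a threshold in a few lines. Our simplification concerns the complete proof of the full theorem. Besides the endpoint comparison, the concavity route needs (i) concavity itself, (ii) an evaluation of the cost of waiting at the threshold, separately for each direction in which the belief can move, (iii) a reason why the denominator in the threshold formula is nonzero, and (iv) an expansion of the cost by waiting time. We begin with (iv). It gives (iii) in two lines, and one identity then replaces both (i) and (ii).

The expansion by waiting time is not new. Forms of it appear in~\cite[Appendix~A]{HSS} and~\cite[Eq.~(22)]{LZ}, where they serve to compute values once the threshold structure is known. Hughes~\cite{Hughes} used a renewal formulation for a related quality control problem. Comparing immediate action with a one-step delay is also a classical device in optimal stopping~\cite{CRS}. What we add is Lemma~\ref{lem:sign}, which reads the optimal policy directly from the expansion.

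Recent threshold results for larger state spaces~\cite{APZ,KMK} rely on monotonicity assumptions and on induction arguments for the value function. For two states with action-dependent transitions, Mate et al.~\cite{Mate} observed that convexity leaves room for two thresholds. They conjectured that one suffices in their model of ``collapsing bandits.'' Corollary~\ref{cor:general} confirms this for the discounted criterion.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:opt} proves the two lemmas and states the main theorem. Section~\ref{sec:dep} treats coupon dependent transitions, and Section~\ref{sec:concl} concludes. The appendices deduce the theorems and corollaries from the lemmas.

\section{System Model}
\label{sec:model}

We use the model of~\cite{HSS} with shorter notation. The quantities written there as $\lambda_{N,A}$, $\lambda_{A,A}$, $V_\beta$, and $V^1_\beta$ are our $a$, $b$, $V$, and $\beta V$.

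\subsection{Consumer with Two States and Coupon Independent Transitions}
\label{sec:basic}

\subsubsection{Consumer Model}
At each time $t=0,1,\ldots$ the consumer is either $\normal$ or $\alerted$. The next state is $\alerted$ with probability $a$ from $\normal$ and with probability $b$ from $\alerted$. The retailer knows $a$ and $b$ and holds a \emph{belief} $p\in[0,1]$, which is the probability that the consumer is now $\alerted$. If nothing is observed, the next belief is
\begin{equation}
T(p)=(1-p)a+pb=a+rp,\qquad r=b-a\in[-1,1].
\end{equation}
We write $T^n$ for the $n$th iterate of $T$.

\begin{assumption}[State transitions]
\label{as:trans}
\textit{The transition probabilities satisfy $a\le b$.}
\end{assumption}

This is a consequence of the inertia conditions imposed in~\cite{HSS}.

\subsubsection{Retailer Model}
The retailer sends one coupon at each time. A generic, low privacy risk coupon ($\lp$) costs $\cl$ and reveals nothing. A targeted, high privacy risk coupon ($\hp$) reveals the current state. It costs $\chn$ if that state is $\normal$ and $\cha$ if it is $\alerted$.

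\begin{assumption}[Costs]
\label{as:cost}
\textit{The costs satisfy $\chn\le\cl\le\cha$ and $\chn<\cha$.}
\end{assumption}

The strict inequality removes only the case $\chn=\cl=\cha$. There every policy is optimal, and the threshold formulas of~\cite{HSS} read $0/0$.

\subsubsection{Minimum Cost Function}
Fix a discount factor $\beta\in(0,1)$, and let $V(p)$ be the least expected total discounted cost from belief $p$. The costs of starting with $\hp$ or with $\lp$, and then acting optimally, are
\begin{align}
H(p)&=(1-p)\bigl(\chn+\beta V(a)\bigr)+p\bigl(\cha+\beta V(b)\bigr),\label{eq:H}\\
L(p)&=\cl+\beta V(T(p)).\label{eq:L}
\end{align}
As in~\cite{HSS} and~\cite{LZ}, we start from the optimality principle for discounted problems with bounded costs and finitely many actions~\cite{Blackwell,Bertsekas}. It states that $V$ is the unique bounded solution of the Bellman equation
\begin{equation}
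V(p)=\min\{H(p),L(p)\},\qquad 0\le p\le1,\label{eq:bellman}
\end{equation}
and that a stationary policy attaining this minimum at every $p$ is optimal. A coupon is \emph{optimal at $p$} if it attains the minimum there.

Whatever the shape of $V$, the function $H$ is affine, with slope
\begin{equation}
\delta=H(1)-H(0)=\cha-\chn+\beta\bigl(V(b)-V(a)\bigr).\label{eq:delta}
\end{equation}

\subsection{Consumer with Coupon Dependent Transitions}
\label{sec:depmodel}

In this variant the chain moves with probabilities $a,b$ after $\lp$ and with other probabilities $a',b'$ after $\hp$. The only change is that $V(a')$ and $V(b')$ replace $V(a)$ and $V(b)$ in \eqref{eq:H} and \eqref{eq:delta}.

\section{Optimal Policies with Known Consumer Statistics}
\label{sec:opt}

\subsection{Properties of Minimum Cost Function}

The two lemmas below hold in both models and assume only that $\chn<\cha$. Let $K=\cl/(1-\beta)$ be the cost of sending $\lp$ forever. Sending $\lp$ exactly $n$ times, then sending $\hp$, and then acting optimally costs
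\begin{equation}
J_n(p)=K+\beta^n\bigl(H(T^n(p))-K\bigr).\label{eq:J}
\end{equation}
Thus $J_0=H$. We set $J_\infty(p)=\lim_{n\to\infty}J_n(p)=K$.

\begin{lemma}
\label{lem:wait}
For every $p\in[0,1]$,
\begin{equation}
V(p)=\min_{0\le n\le\infty}J_n(p),\qquad L(p)=\min_{1\le n\le\infty}J_n(p).\label{eq:wait}
\end{equation}
Moreover, $\delta>0$.
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:bellman} says that $V(p)-K=\min\{H(p)-K,\ \beta(V(T(p))-K)\}$. Applying it $N$ times gives
\[
V(p)=\min\bigl\{J_0(p),\ldots,J_{N-1}(p),\ K+\beta^N(V(T^N(p))-K)\bigr\}.
\]
The last entry tends to $K$ because $V$ is bounded. This gives the first formula, where the minimum is attained since $J_n(p)\to J_\infty(p)$. The second formula follows from $J_{n+1}(p)=\cl+\beta J_n(T(p))$.

By \eqref{eq:J}, each $J_n$ varies by at most $|\delta|$ on $[0,1]$, and hence so does their minimum $V$. Now \eqref{eq:delta} gives $\delta+\beta|\delta|\ge\cha-\chn>0$, which forces $\delta>0$.
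\end{IEEEproof}

Since $\delta>0$, we can write
\begin{equation}
H(p)=K+\delta(p-\sigma),\qquad \sigma=\frac{K-H(0)}{\delta}.\label{eq:sigma}
\end{equation}
The optimal coupon is found by comparing the number $\sigma$ with the function
\begin{equation}
\phi(p)=p+\frac{\beta}{1-\beta}\max\{0,\ p-T(p)\}.\label{eq:phi}
\end{equation}
As $p-T(p)=(1-r)p-a$ is non-decreasing, $\phi$ is a strictly increasing bijection of $\mathbb{R}$.

\begin{lemma}
\label{lem:sign}
For every $p\in[0,1]$, the numbers $H(p)-L(p)$ and $\phi(p)-\sigma$ have the same sign (negative, zero, or positive).
\end{lemma}

\begin{IEEEproof}
Each step of the sequence $p,T(p),T^2(p),\ldots$ is $r$ times the step before it, so
\[
p-T^n(p)=s_n\,(p-T(p)),\qquad s_n=1+r+\cdots+r^{n-1}\in[0,n].
\]
Put $w_n=\beta^ns_n/(1-\beta^n)$ for $n\ge1$, and put $\beta^\infty=w_\infty=0$. Substituting \eqref{eq:sigma} into \eqref{eq:J} gives
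\begin{equation}
H(p)-J_n(p)=\delta(1-\beta^n)\,\bigl[\,p+w_n(p-T(p))-\sigma\,\bigr],\qquad 1\le n\le\infty.\label{eq:key}
\end{equation}
Since $n\beta^n\le\beta+\cdots+\beta^n$, we have
\[
w_\infty=0\le w_n\le\frac{\beta}{1-\beta}=w_1.
\]
The bracket in \eqref{eq:key} is therefore largest at $n=1$ or at $n=\infty$, and its largest value is $\phi(p)-\sigma$. The factor in front of the bracket is positive, and by \eqref{eq:wait} the largest value of the left side is $H(p)-L(p)$. So these two maxima have the same sign.
\end{IEEEproof}

\subsection{Optimal Stationary Policy Structure}

Lemma~\ref{lem:sign} identifies the threshold as $\tau=\phi^{-1}(\sigma)$. The two linear pieces of $\phi$ give the two cases of \eqref{eq:tau} below.

\begin{theorem}[Huang, Sankar, and Sarwate]
\label{thm:main}
In the model of Section~\ref{sec:basic}, let Assumptions~\ref{as:trans} and~\ref{as:cost} hold. There is a $\tau\in[0,1]$ such that $\hp$ is optimal exactly when $p\le\tau$ and $\lp$ is optimal exactly when $p\ge\tau$. Hence the stationary policy that sends $\hp$ below $\tau$, $\lp$ above $\tau$, and either coupon at $\tau$ is optimal. With $\delta>0$ as in \eqref{eq:delta},
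\begin{equation}
\tau=
\begin{cases}
\dfrac{\cl-(1-\beta)(\chn+\beta V(a))}{(1-\beta)\delta}, & T(\tau)\ge\tau,\\[3ex]
\dfrac{\cl+\beta a(\cha+\beta V(b))-(1-\beta(1-a))(\chn+\beta V(a))}{(1-\beta r)\delta}, & T(\tau)<\tau.
\end{cases}
\label{eq:tau}
\end{equation}
If $a\ge\tau$, then
\begin{equation}
V(a)=V(b)=\cl/(1-\beta).\label{eq:lazy}
\end{equation}
If $a<\tau$, then
\begin{align}
V(a)&=(1-a)\bigl(\chn+\beta V(a)\bigr)+a\bigl(\cha+\beta V(b)\bigr),\label{eq:Va}\\
V(b)&=\min_{0\le n\le\infty}G(n),\label{eq:Vb}
\end{align}
where $G(\infty)=\lim_{n\to\infty}G(n)=\cl/(1-\beta)$ and
\begin{align}
G(n)&=\frac{\cl\frac{1-\beta^n}{1-\beta}+\beta^n\bigl[(1-q_n)(\chn+C(a))+q_n\cha\bigr]}{1-\beta^{n+1}\bigl[(1-q_n)\gamma+q_n\bigr]},\label{eq:G}\\
q_n&=T^n(b)=\frac{r^{n+1}(1-b)+a}{1-r}\qquad(q_n=1\text{ if }r=1),\label{eq:q}\\
C(a)&=\beta\,\frac{(1-a)\chn+a\cha}{1-(1-a)\beta},\qquad \gamma=\frac{a\beta}{1-(1-a)\beta}.
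\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The conditions that separate the cases in \eqref{eq:tau} involve $\tau$ itself, but there is no need to test them.

\begin{corollary}
\label{cor:min}
In Theorem~\ref{thm:main}, $\tau$ is the smaller of the two expressions in \eqref{eq:tau}.
\end{corollary}

This is proved in Appendix~\ref{app:min}.

In~\cite{HSS} the minimum \eqref{eq:Vb} is written over $n\ge0$. It must be read as an infimum or, equivalently, as including $n=\infty$. For example, take $a=\frac14$, $b=\frac34$, $\beta=\frac12$, and $(\chn,\cl,\cha)=(0,1,3)$. Then \eqref{eq:H}--\eqref{eq:bellman} are solved by
\[
H(p)=\frac{4+16p}{5},\qquad L(p)=\min\Bigl\{2,\frac{9+4p}{5}\Bigr\},\qquad V(p)=\min\{2,H(p)\},
\]
so $\tau=\sigma=\frac38>a$. For every finite $n$ we have $q_n>\frac12>\sigma$, and so $J_n(b)>2=V(b)$. By \eqref{eq:JG} below, $G(n)>V(b)$ as well. This retailer never again targets a consumer who has once been found $\alerted$.

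\section{Consumers with Coupon Dependent Transitions}
\label{sec:dep}

When the coupon affects the chain, the two coupons lead to different futures even at $p=0$ and $p=1$. The immediate costs then no longer decide the optimal coupon at the endpoints, and concavity shows only that the $\hp$ region is an interval. Lemma~\ref{lem:sign} does not use the endpoints, so it still gives a single threshold.

\begin{theorem}
\label{thm:dep}
In the model of Section~\ref{sec:depmodel}, let $a,b,a',b'\in[0,1]$ and $\cl$ be arbitrary, and let $\chn<\cha$. There is a $\tau\in\mathbb{R}$ such that, for $p\in[0,1]$, $\hp$ is optimal exactly when $p\le\tau$ and $\lp$ is optimal exactly when $p\ge\tau$. It satisfies \eqref{eq:tau}, with $V(a')$ and $V(b')$ in place of $V(a)$ and $V(b)$ both there and in $\delta$.
\end{theorem}

A threshold outside $[0,1]$ means that one coupon is used at every belief. The argument also allows the cost of $\lp$ to depend on the state, although the two coupons may then change sides.

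\begin{corollary}
\label{cor:general}
In the model of Section~\ref{sec:depmodel}, let $a,b,a',b'\in[0,1]$ be arbitrary, and give each coupon an arbitrary real cost in each state. Suppose that the retailer learns the current state after $\hp$ and observes nothing, not even the cost, after $\lp$. Then some optimal stationary policy changes coupon at most once as $p$ runs from $0$ to $1$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:dep}. A discounted collapsing bandit arm with a fixed subsidy~\cite{Mate} is a special case of Corollary~\ref{cor:general}, with $\hp$ as the active action and with costs equal to negated rewards. Such an arm therefore never needs a second threshold, as predicted in~\cite[Conjecture~1]{Mate}.

\section{Conclusions}
\label{sec:concl}

We proved the threshold theorem of~\cite{HSS} by comparing an immediate targeted coupon with every possible delay. In \eqref{eq:key}, the sign of each comparison depends on the delay only through the weight $w_n$, which is extreme for a delay of one step and for an infinite delay. This gives the optimal policy and both threshold formulas together. The argument uses the fact that a two-state belief moves on a line. We have not treated the models of~\cite{HSS} with several $\alerted$ states or with noisy costs, which lie outside its main theorem.

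\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{IEEEproof}
Let $\tau=\phi^{-1}(\sigma)$. By Lemma~\ref{lem:sign}, $H(p)-L(p)$ has the sign of $p-\tau$, which is the stated description of the optimal coupons. Since $H(0)-L(0)=\chn-\cl\le0$ and $H(1)-L(1)=\cha-\cl\ge0$, we have $0\le\tau\le1$.

If $T(\tau)\ge\tau$, the equation $\phi(\tau)=\sigma$ reads $\tau=\sigma=(K-H(0))/\delta$. If $T(\tau)<\tau$, it reads $(1-\beta r)\tau=(1-\beta)\sigma+\beta a$, and multiplying by $\delta$ gives
\[
(1-\beta r)\,\delta\,\tau=\cl-(1-\beta)H(0)+\beta a\bigl(H(1)-H(0)\bigr).
\]
Inserting $H(0)$ and $H(1)$ from \eqref{eq:H} gives the two cases of \eqref{eq:tau}. It remains to compute $V(a)$ and $V(b)$.

Case 1: $a\ge\tau$. By Assumption~\ref{as:trans}, $T$ maps $[0,1]$ into $[a,b]$. Hence $T(\tau)\ge a\ge\tau$, and so $\sigma=\tau\le a$. By \eqref{eq:sigma}, $H\ge K$ on $[a,b]$. Therefore every $J_n$ is at least $K=J_\infty$ on $[a,b]$, and \eqref{eq:wait} gives \eqref{eq:lazy}.

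Case 2: $a<\tau$. Here $V(a)=H(a)$, which is \eqref{eq:Va}. Solving it gives $\beta V(a)=C(a)+\beta\gamma V(b)$. We substitute this into
\[
J_n(b)=\cl\frac{1-\beta^n}{1-\beta}+\beta^n\Bigl[(1-q_n)\bigl(\chn+\beta V(a)\bigr)+q_n\bigl(\cha+\beta V(b)\bigr)\Bigr]
\]
and collect the terms in $V(b)$. The result is
\begin{equation}
J_n(b)-V(b)=D_n\bigl(G(n)-V(b)\bigr),\qquad 0\le n\le\infty,\label{eq:JG}
\end{equation}
where $D_n$ is the denominator in \eqref{eq:G} and $D_\infty=1$. Since $\gamma$ and $q_n$ lie in $[0,1]$, we have $D_n\ge1-\beta>0$. By \eqref{eq:wait}, the left side of \eqref{eq:JG} has minimum $0$. Hence so does $G(n)-V(b)$, which is \eqref{eq:Vb}. Finally, the expression in \eqref{eq:q} equals $T^n(b)$ because it satisfies $q_0=b$ and $q_{n+1}=a+rq_n$.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:min}}
\label{app:min}

\begin{IEEEproof}
The function $\phi$ is the maximum of the two strictly increasing affine functions $p$ and $(p-\beta T(p))/(1-\beta)$. By the computation in Appendix~\ref{app:main}, the two expressions in \eqref{eq:tau} are the points at which these functions equal $\sigma$. Their maximum equals $\sigma$ at the smaller of the two points.
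\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:dep} and Corollary \ref{cor:general}}
\label{app:dep}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dep}]
Let $\tau=\phi^{-1}(\sigma)$. By Lemma~\ref{lem:sign}, $H(p)-L(p)$ has the sign of $p-\tau$. The equation $\phi(\tau)=\sigma$ is solved as in Appendix~\ref{app:main}, now with $H(0)=\chn+\beta V(a')$ and $H(1)=\cha+\beta V(b')$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:general}]
The expected cost $c(p)$ of $\lp$ is affine, and now $L=c+\beta V\circ T$. Replace the constant $K$ by the affine function $K=\sum_{t\ge0}\beta^t\,c\circ T^t$, and put $J_n=K+\beta^n(H-K)\circ T^n$ and $J_\infty=K$. Since $K=c+\beta K\circ T$, we have
\[
V-K=\min\{H-K,\ \beta(V-K)\circ T\},\qquad J_{n+1}=c+\beta J_n\circ T.
\]
So \eqref{eq:wait} follows as in Lemma~\ref{lem:wait}.

Let $\delta$ now be the slope of $H-K$. If $\delta=0$, every $H-J_n$ is constant. Then $H-L$ is constant, and one coupon is optimal everywhere. Otherwise we may assume $\delta>0$, since exchanging the names of the two states replaces $p$ by $1-p$. Write $H(p)-K(p)=\delta(p-\sigma)$. Identity \eqref{eq:key} and the rest of the proof of Lemma~\ref{lem:sign} are then unchanged, so $H(p)-L(p)$ has the sign of $p-\phi^{-1}(\sigma)$.
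\end{IEEEproof}

\end{document}
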